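# A characterization of transport and Wasserstein ambiguity through insurance layers and diversification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust insurance models usually start from a chosen distance between loss distributions. This paper derives that choice from axioms. We consider bounded losses and any discrepancy that is continuous, cash invariant and nondegenerate. Two requirements force its balls to be optimal transport balls with a convex cost. The first is that averaging independent policies does not enlarge the discrepancy. The second is that models for the retained part and for the ceded part of a stop-loss treaty can be ranked separately. If the discrepancy is also symmetric or stable under mixing, the cost does not depend on the benchmark. Invariance under a change of currency then leaves only the $p$-Wasserstein balls, possibly with a different weight on downward moves. We deduce a converse to the layer-by-layer solution of robust insurance problems, for continuous, strictly increasing, concave distortions. Among convex, monotone discrepancies that meet the first requirement, transport costs are exactly the penalties under which, at every penalty weight, the optimal coverage of each layer can be chosen without knowing the prices of other layers.

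**Keywords:** Optimal insurance, robustness, Wasserstein distance, axiomatic characterization, separability.

**JEL code:** C61, D81, G22.

## 1 Introduction

An insurance contract exchanges a random indemnity for a fixed premium. When the decision maker (DM) uses a distortion risk measure and knows her loss distribution, she can design the contract one layer at a time. She cedes a layer if its price is below her valuation of it (Assa, 2015; Zhuang et al., 2016). When the distribution is ambiguous, she guards against the worst member of an uncertainty set, and her contract depends on how that set was chosen.

The literature offers finite sets of models (Asimit et al., 2017), moment constraints (Liu and Mao, 2022), and balls around a benchmark. In the last group, Birghila and Pflug (2019) use the 1-Wasserstein distance, and Boonen and Jiang (2024) use the $L^1$ and $L^2$ distances. Boonen and Jiang (2025) write the $p$-Wasserstein constraint as an integral of the survival function, which lets them solve the Lagrangian problem pointwise. Jiang et al. (2026) carry this method to Bregman–Wasserstein divergences, and Liu et al. (2026) compute worst-case values of nonconvex distortion riskmetrics over Wasserstein balls. All these works take the uncertainty set as given. Boonen and Jiang (2025) single out its choice as a central question.

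We show that their representation leads to an answer. It implies a property that can be stated without any formula: if two models agree on one side of a retention level, then which of them is closer to the benchmark does not depend on the part they share. Many distances have this property, including the $L^p$ distances. Many others are compatible with the averaging of independent policies. Within the class that we study, only transport discrepancies do both.

The closest characterizations known to us come from the measurement of income differences. Ebert (1984) axiomatizes the $L^p$ distances between quantile functions, and Mitra and Ok (1998) obtain related mobility indices. Those works use income vectors, paired by rank or by individual, and impose axioms on the coordinates. Our axioms concern operations on distributions, and dependence on quantile differences alone is a conclusion. In decision theory, Strzalecki (2011) uses Savage's sure-thing principle to single out relative entropy among variational penalties. Our result is a counterpart in which layers replace events. In the forward direction, Aolaritei et al. (2022) study how transport balls propagate under transformations, and Fuhrmann et al. (2026) identify the generators of dynamic risk measures whose penalties are bounded below by transport costs.

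The paper makes three contributions, all for bounded losses and for continuous, cash-invariant, nondegenerate discrepancies. First, diversification and layer independence imply a transport representation around every benchmark (Theorem 3.1). We assume neither a triangle inequality nor convexity. Second, adding mixing or symmetry gives an exact classification, in which currency invariance selects the power costs (Theorem 3.2). Third, for diversification-consistent discrepancies that are monotone and convex, we show that the pointwise method characterizes transport penalties (Theorem 3.3). We also give a test based on purchases of full insurance (Theorem 3.4). These last two results require a continuous, strictly increasing, concave distortion.

Section 2 introduces the axioms and the insurance problems. Section 3 states the results, Section 4 gives examples that separate the axioms, and Section 5 concludes. Appendix A states the classical theorems that we use. The proofs are in Appendix B.

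## 2 Discrepancies and problem formulation

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $z_+=z\vee0$ and $z_-=(-z)_+$. "Increasing" and "decreasing" are meant in the weak sense. Derivatives of convex or concave functions are right derivatives.

### 2.1 Discrepancies and transport costs

Let $\mathcal P$ be the set of distributions on $[0,\infty)$ with bounded support. For $P\in\mathcal P$, let $S_P$ be its survival function and $q_P$ its left-continuous quantile function. The point mass at $x$ is $\delta_x$. By $P_n\to P$ we mean weak convergence with all supports in one bounded interval. A random variable used as an argument of $d$ stands for its distribution.

**Definition 2.1.** A *discrepancy* is a function $d:\mathcal P\times\mathcal P\to[0,\infty)$, with $d(B,B)=0$ for all $B$, that has the following properties.

- *Continuity:* $d(P_n,B_n)\to d(P,B)$ whenever $P_n\to P$ and $B_n\to B$.
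- *Cash invariance:* $d(X+a,Y+a)=d(X,Y)$ for every constant $a\ge0$.
- *Nondegeneracy:* the function $\ell(z)=d(\delta_{z_+},\delta_{z_-})$ is strictly increasing on $[0,\infty)$, and $d$ is either two-sided or one-sided.

Here $d$ is *two-sided* if $\ell$ is strictly decreasing on $(-\infty,0]$. It is *one-sided*, or monotone, if $S_P\le S_{P'}$ implies $d(P,B)\le d(P',B)$.

The uncertainty set of radius $\epsilon$ around the benchmark $B$ is
$$\mathcal P_\epsilon(B)=\{P\in\mathcal P:d(P,B)\le\epsilon\}.$$
One-sided discrepancies are natural in insurance, because adding stochastically smaller distributions to an uncertainty set changes no worst-case risk.

A *cost function* is a convex function $c:\mathbb R\to[0,\infty)$ with $c(0)=0$ that is positive on $(0,\infty)$, and is either positive or identically zero on $(-\infty,0)$. We write $c^{-1}$ for the inverse of its restriction to $[0,\infty)$. The associated transport cost is
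$$T_c(P,B)=\min_{X\sim P,\;Y\sim B}\mathbb E[c(X-Y)]=\int_0^1c\big(q_P(u)-q_B(u)\big)\,du. \tag{2.1}$$
The second equality is classical (Santambrogio, 2015, Section 2.2). For $c(z)=|z|^p$ we obtain $W_p^p$, where $W_p$ is the $p$-Wasserstein distance.

The next lemma is the representation of Boonen and Jiang (2025), written for a general cost. Related formulas appear in Bobkov and Ledoux (2019) and Jiang et al. (2026).

**Lemma 2.1.** *For a cost function $c$ and $P,B\in\mathcal P$,*
$$T_c(P,B)=T_c(\delta_0,B)+\int_0^\infty K(x,S_P(x))\,dx,\qquad K(x,s)=\int_0^sc'\big(x-q_B(1-t)\big)\,dt. \tag{2.2}$$

### 2.2 The axioms

Our two main axioms are the following.

**(D) Diversification.** If $X,X'$ are independent, $Y,Y'$ are independent and $\alpha\in(0,1)$, then
$$d\big(\alpha X+(1-\alpha)X',\ \alpha Y+(1-\alpha)Y'\big)\le d(X,Y)\vee d(X',Y').$$

**(L) Layer independence.** Let $k\ge0$, and let $J$ be $[0,k)$ or $[k,\infty)$. Suppose that $S_{P_1}=S_{P_2}$ and $S_{\tilde P_1}=S_{\tilde P_2}$ on $J$, and that $S_{\tilde P_i}=S_{P_i}$ outside $J$ for $i=1,2$. Then, for every $B$,
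$$d(P_1,B)\le d(P_2,B)\iff d(\tilde P_1,B)\le d(\tilde P_2,B).$$

Axiom (D) says that a scenario built from plausible models for independent policies remains plausible for the portfolio, per unit of exposure. To interpret (L), consider a stop-loss treaty with retention $k$. The survival function on $[0,k)$ describes the retained loss $X\wedge k$, and the survival function on $[k,\infty)$ describes the ceded loss $(X-k)_+$. The axiom lets each party rank models for its own share without knowing the model for the other share. It is the ordinal independence condition of Green and Jullien (1988), applied to the plausibility of models.

We also use three supplementary axioms.

**(M) Mixing.** $d\big(\alpha P+(1-\alpha)P',\ \alpha B+(1-\alpha)B'\big)\le d(P,B)\vee d(P',B')$ for $\alpha\in(0,1)$.

**(S) Symmetry.** $d(P,B)=d(B,P)$.

**(U) Unit invariance.** If $d(X,Y)\le d(X',Y)$, then $d(aX,aY)\le d(aX',aY)$ for all $a>0$.

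All five axioms are unaffected by a strictly increasing transformation of $d$. They therefore concern the uncertainty sets themselves, however the radii are labeled.

### 2.3 Problem formulation

Fix a distortion function $g:[0,1]\to[0,1]$ that is continuous, strictly increasing and concave, with $g(0)=0$ and $g(1)=1$. Let $\rho_g^P$ be the corresponding distortion risk measure when the loss $X$ has distribution $P$.

The set $\mathcal I$ of incentive-compatible indemnities consists of the functions $I(x)=\int_0^x\eta(t)\,dt$ with $\eta$ measurable and $[0,1]$-valued. A *tariff* is a function $h=(1+\theta)S_Q$ with $\theta\ge0$ and $Q\in\mathcal P$. The premium is $\pi(I)=(1+\theta)\mathbb E^Q[I(X)]=\int_0^\infty\eta h\,dx$, so $h(x)$ is the price of the layer at $x$. By the marginal indemnity formula (Zhuang et al., 2016), the DM's risk is
$$\mathcal R(I,P;h):=\rho_g^P\big(X-I(X)+\pi(I)\big)=\int_0^\infty\big\{(1-\eta)\,g(S_P)+\eta h\big\}\,dx. \tag{2.3}$$

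**Problem 1.** *For $\epsilon\ge0$, solve $\displaystyle\inf_{I\in\mathcal I}\ \sup_{P\in\mathcal P_\epsilon(B)}\mathcal R(I,P;h)$.*

**Problem 2.** *For $\beta>0$, solve $\displaystyle\inf_{I\in\mathcal I}\ \sup_{P\in\mathcal P}\big\{\mathcal R(I,P;h)-\beta\,d(P,B)\big\}$.*

Replacing $q_P$ by $q_P\vee q_B$ shows that the costs $|z|^p$ and $z_+^p$ give the same suprema. With either cost, these are the problem of Boonen and Jiang (2025) and its Lagrangian form, except that we fix no common upper bound on the loss.

**Definition 2.2.** For given $B$ and $\beta$, Problem 2 is *solvable layer by layer* if there is a Borel function $\eta^*:[0,\infty)^2\to[0,1]$ such that, for every tariff $h$, the marginal indemnity $x\mapsto\eta^*(x,h(x))$ is optimal.

## 3 The uncertainty set and the optimal indemnity function

### 3.1 The structure of the uncertainty set

Our main result needs only the first two axioms.

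**Theorem 3.1.** *Let $d$ be a discrepancy that satisfies (D). Then $d$ satisfies (L) if and only if, for every $B\in\mathcal P$, there is a cost function $c_B$ such that*
$$d(P,B)=\ell\Big(c_B^{-1}\big(T_{c_B}(P,B)\big)\Big)\quad\text{for all }P\in\mathcal P. \tag{3.1}$$
*The function $c_B$ is unique up to a positive factor. In particular, for every $r\ge0$,*
$$\mathcal P_{\ell(r)}(B)=\{P\in\mathcal P:T_{c_B}(P,B)\le c_B(r)\}.$$

The idea is as follows. By (D) and the law of large numbers, the ball of radius $\ell(r)$ lies in the half-space of distributions whose mean exceeds that of $B$ by at most $r$. It touches the boundary of this half-space at the translate of $B$ by $r$. Axiom (L) makes the ball locally additive over the quantiles, with a separate unknown cost for each. Since the contact occurs at every $r$, these costs must be one convex function of the displacement.

The remaining axioms determine how the cost varies with the benchmark and with the monetary unit.

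**Theorem 3.2.** *Let $d$ be a discrepancy.*

*(a) It satisfies (D), (L) and (M) if and only if $d=f(T_c)$ for a cost function $c$ and a continuous, strictly increasing $f$ with $f(0)=0$.*

*(b) It satisfies (D), (L) and (S) if and only if it has this form with $c$ even.*

*(c) In either case, (U) holds if and only if $c$ is a positive multiple of*
$$z_+^p+\kappa z_-^p\qquad\text{for some }p\in[1,\infty),\ \kappa\ge0.$$
*Here $\kappa=1$ under (S), and $\kappa=0$ if $d$ is one-sided.*

This also gives a result on probability metrics. Following Zolotarev (1976), a metric is *ideal of order one* if $d(aX,aY)=|a|\,d(X,Y)$ for constants $a$, and $d(X+Z,Y+Z)\le d(X,Y)$ whenever $Z$ is independent of $X$ and $Y$.

**Corollary 3.1.** *Let $d$ be a continuous metric on the boundedly supported distributions on $\mathbb R$ that is ideal of order one. Then $d$ satisfies (L) if and only if it is a positive multiple of $W_p$ for some $p\in[1,\infty)$.*

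### 3.2 Layer-by-layer solutions

We now replace (L) by a property of the DM's optimal contracts. In this subsection, convexity refers to mixtures of distributions.

**Theorem 3.3.** *Let $g$ be as in Section 2.3. Let $d$ be a one-sided discrepancy that satisfies (D) and is convex in its first argument. The following are equivalent.*

*(a) Problem 2 is solvable layer by layer for every $B\in\mathcal P$ and every $\beta>0$.*

*(b) For every $B$, there is a cost function $c_B$, vanishing on $(-\infty,0]$, with $d(\cdot,B)=T_{c_B}(\cdot,B)$.*

*Under (b), one may take $\eta^*(x,v)=0$ for $v\ge1$ and*
$$\eta^*(x,v)=\left(1-\beta\,\frac{c_B'\big(x-q_B(1-s)\big)}{g'(s)}\right)_+,\qquad s=g^{-1}(v),\quad 0\le v<1, \tag{3.2}$$
*where the ratio is zero if $g'(s)=\infty$.*

*If $d$ also satisfies (M) and (U), then (a) holds if and only if $d(P,B)$ is a fixed positive multiple of $\int_0^1(q_P-q_B)_+^p\,du$ for some $p\ge1$.*

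For Problem 1, layer independence can be read from purchases of full insurance.

**Theorem 3.4.** *Let $g$ be as in Section 2.3. Let $d$ be a one-sided discrepancy that satisfies (D) and has convex uncertainty sets. For a tariff $h\le1$, let $R_h$ be the distribution with survival function $g^{-1}(h)$.*

*(a) Full insurance solves Problem 1 if and only if $\epsilon\ge\epsilon_B(h):=d(R_h,B)$.*

*(b) Representation (3.1) holds for every $B$ if and only if the thresholds $\epsilon_B$, on tariffs bounded by one, have the following property for every $B$ and $k$. If two tariffs agree on $[0,k)$, or on $[k,\infty)$, then repricing their common part in the same way leaves the order of their thresholds unchanged.*

Among DMs who differ only in their radius, a tariff with a lower threshold makes full cover optimal for a larger set of buyers. Part (b) says that the transport structure is equivalent to the stability of this ranking under common repricing.

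## 4 Concrete examples

The examples show that (D), (L), and the choice of (M) or (S) are each needed in Theorem 3.2.

### 4.1 Comparison with the $L^2$ distance

The discrepancy $d(P,B)=\int_0^\infty(S_P-S_B)^2\,dx$ satisfies (L), (M), (S) and (U), but not (D). Take $X=1$, and let $Y,Y'$ be independent and uniform on $\{0,1\}$. Then
$$d(X,Y)=\frac14<\frac5{16}=\frac12\Big(\frac1{16}+\frac9{16}\Big)=d\Big(X,\frac{Y+Y'}2\Big).$$
At radius $1/4$, a sure total loss is plausible for each policy but not for their average. The same computation applies to the one-sided version $\int_0^\infty(S_P-S_B)_+^2\,dx$.

### 4.2 Intersections of Wasserstein balls

The discrepancy $d=(2W_1)\vee W_2$ satisfies (D), (M), (S) and (U). If it satisfied (L), Corollary 3.1 and $\ell(z)=2|z|$ would give $d=2W_p$ for some $p$. For $B=\delta_0$ and $P=(1-t)\delta_0+t\delta_1$, this would require $(2t)\vee\sqrt t=2t^{1/p}$ for all $t\in[0,1]$, which is false.

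### 4.3 A cost that depends on the benchmark

Let $\sigma_B$ be the standard deviation of $B$, and define
$$d(P,B)=\min_{X\sim P,\;Y\sim B}\big\|\sigma_B+|X-Y|\big\|_2-\sigma_B.$$
This is (3.1) with $\ell(z)=|z|$ and $c_B(z)=z^2+2\sigma_B|z|$. It satisfies (L). It is positively homogeneous, so it also satisfies (U).

To check (D), put $\chi(a,v)=\sqrt{a^2+v}-a$. A nonnegative variable $A$ with mean $\mu$ and variance $v$ satisfies
$$\|\sigma+A\|_2-\sigma=\mu+\chi(\sigma+\mu,v).$$
The function $\chi$ is decreasing in $a\ge0$ and subadditive in $v$. Adding an independent variable does not decrease a standard deviation. Taking independent optimal couplings therefore gives $d(X+X',Y+Y')\le d(X,Y)+d(X',Y')$, and homogeneity gives (D).

The functions $c_B$ are not all proportional. Thus the dependence on $B$ in Theorem 3.1 cannot be removed without a further axiom.

## 5 Concluding remarks and future research

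The survival-function representation of the Wasserstein distance entered robust insurance as a computational device. Among continuous, cash-invariant, nondegenerate discrepancies on bounded losses, its ordinal content and diversification together characterize transport uncertainty sets. Symmetry and unit invariance then give the $p$-Wasserstein balls. A modeler who prefers another symmetric, unit-invariant discrepancy in this class must give up either diversification or layer independence.

The standing assumptions are real restrictions. Continuity excludes relative entropy and $W_\infty$, and cash invariance excludes non-quadratic Bregman–Wasserstein divergences. We have not classified the discrepancies that arise without them. Axiom (L) also compares balls of different radii, and it would be useful to know what a survival-function representation of a single ball implies. A counterpart of (L) for several lines of business is another open direction.

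## A Separability and minimax theorems

A *box* is a product of $n\ge3$ nonempty open intervals. Let $\Phi$ be a continuous function on a box. A set $A$ of coordinates is *separable* if the order that $\Phi$ induces on the coordinates in $A$ does not depend on the values at which the others are fixed.

**Theorem A.1.** *Suppose that $\Phi$ is nonconstant in each coordinate, whatever the values of the others.*

*(a) (Gorman, 1968.) If $A$ and $A'$ are separable, and $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ are nonempty, then the symmetric difference of $A$ and $A'$ is separable.*

*(b) (Debreu, 1960.) If every set of coordinates is separable, then some continuous function $\sum_iV_i(z_i)$ orders the box in the same way as $\Phi$. This function is unique up to a strictly increasing affine transformation.*

**Theorem A.2** (Fan, 1953). *Let $\Xi_1$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\Xi_2$ be a nonempty convex set. Suppose that $H:\Xi_1\times\Xi_2\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\inf_{\Xi_1}\sup_{\Xi_2}H=\sup_{\Xi_2}\inf_{\Xi_1}H$.*

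## B Proofs of the main results

### Proof of Lemma 2.1

For $u\in(0,1)$,
$$c\big(q_P(u)-q_B(u)\big)-c\big(-q_B(u)\big)=\int_0^{q_P(u)}c'\big(x-q_B(u)\big)\,dx.$$
Moreover, $x<q_P(u)$ if and only if $1-u<S_P(x)$. Integrating over $u$, applying Fubini's theorem and putting $t=1-u$ gives (2.2). □

### Three auxiliary lemmas

Until the end of the proof of Corollary 3.1, we extend $d$ to boundedly supported distributions on $\mathbb R$ by adding a large constant to both arguments. Cash invariance makes this well defined. All the axioms are preserved, with $(-\infty,k)$ in place of $[0,k)$ in (L).

**Lemma B.1.** *Assume (D). For bounded $X,Y$, a bounded $Z$ independent of them, and $t\in\mathbb R$,*
$$d(X+Z,Y+Z)\le d(X,Y),\qquad d(X,Y)\ge\ell(\mathbb EX-\mathbb EY),\qquad d(Y+t,Y)=\ell(t).$$

*Proof.* Axiom (D) with $X'=Y'=Z/(1-\alpha)$ gives $d(\alpha X+Z,\alpha Y+Z)\le d(X,Y)$. Letting $\alpha\uparrow1$ proves the first claim.

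Let $\bar X_j$ and $\bar Y_j$ be averages of $2^j$ independent copies of $X$ and $Y$. Iterating (D) with $\alpha=1/2$ gives $d(\bar X_j,\bar Y_j)\le d(X,Y)$. The law of large numbers and continuity prove the second claim.

The first claim gives $d(Y+t,Y)\le d(\delta_t,\delta_0)=\ell(t)$, and the second gives the reverse inequality. □

The next lemma is the core of the argument. The use of Gorman's theorem in Step 3 follows Wakker and Zank (2002). The passage from local to global additivity through connected sections and level sets is in the spirit of Segal (1992) and Chateauneuf and Wakker (1993).

**Lemma B.2.** *Assume (D) and (L). Let $B$ be uniform on points $y_1<\dots<y_n$, where $n\ge3$. There is a cost function $c$ such that $d(P,B)=\ell(c^{-1}(T_c(P,B)))$ for every $P$ of the form $\frac1n\sum_{i=1}^n\delta_{x_i}$. If $d$ is one-sided, then $c$ vanishes on $(-\infty,0]$.*

*Proof.* Let $e_1,\dots,e_n$ be the unit vectors and $\mathbf 1$ their sum. Define
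$$E=\{z\in\mathbb R^n:y_1+z_1<\dots<y_n+z_n\},\qquad \Phi(z)=d\Big(\frac1n\sum_i\delta_{y_i+z_i},\,B\Big).$$
The set $E$ is open and convex, contains $0$, and is invariant under adding multiples of $\mathbf1$. The function $\Phi$ is continuous on the closure of $E$. By Lemma B.1,
$$\Phi(t\mathbf1)=\ell(t),\qquad\Phi(z)\ge\ell\Big(\frac1n\sum_iz_i\Big). \tag{B.1}$$

*Step 1: separability on boxes.* Fix a box in $E$ and an index $j<n$. There is a number $k$ with $y_j+z_j<k<y_{j+1}+z_{j+1}$ throughout the box. The survival function on $(-\infty,k)$ then depends only on $z_1,\dots,z_j$, and on $[k,\infty)$ it depends only on $z_{j+1},\dots,z_n$. By (L), the sets $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$ are separable. Each singleton $\{i\}$ is also separable, since we can change first the coordinates below $i$ and then those above it.

*Step 2: monotonicity.* Let $z\in E$ and $t=z_i$. The segment from $z$ to $t\mathbf1$ lies in $E$, and all its points have $i$-th coordinate $t$. Choose $r>0$ such that the open cubes of half-width $r$ centered on the segment lie in $E$. For $|s|<r$, Step 1 shows that the sign of $\Phi(w+se_i)-\Phi(w)$ is locally constant as $w$ moves along the segment. Hence
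$$\operatorname{sign}\big(\Phi(z+se_i)-\Phi(z)\big)=\operatorname{sign}\big(\Phi(t\mathbf1+se_i)-\ell(t)\big).$$

By (B.1), $\Phi(t\mathbf1+se_i)\ge\ell(t+s/n)$. The sign is therefore positive when $t\ge0$ and $s>0$. In the two-sided case it is also positive when $t\le0$ and $s<0$. In the one-sided case it is zero when $t<0$ and $|s|<|t|$, because $d(P,B)=0$ whenever $S_P\le S_B$.

Together with continuity, this shows that $\Phi$ is strictly increasing in $z_i$ where $z_i\ge0$. Where $z_i<0$, it is strictly decreasing in $z_i$ in the two-sided case, and constant in $z_i$ in the one-sided case.

Put $\Lambda=\mathbb R$ in the two-sided case and $\Lambda=(0,\infty)$ in the one-sided case. Let $\Omega=E\cap\Lambda^n$, an open convex set.

*Step 3: a locally additive representation.* By Step 2, Theorem A.1 applies on every box in $\Omega$. For $1<j<n$, part (a) applied to $\{1,\dots,j\}$ and $\{j,\dots,n\}$ shows that the complement of $\{j\}$ is separable. For $j=1$ and $j=n$, this is part of Step 1. Changing the fixed coordinates one at a time shows that every set of coordinates is separable. By part (b), each box has a continuous additive representation, unique up to a strictly increasing affine map.

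These representations are nonconstant on every smaller box. A representation on a smaller box therefore extends uniquely to any larger box in $\Omega$, and so it can be continued uniquely along any path in $\Omega$. Since $\Omega$ is simply connected, the result does not depend on the path. We obtain a function $G:\Omega\to\mathbb R$ that, on every box, is continuous, is additive and orders points as $\Phi$ does.

*Step 4: all coordinates have the same convex cost.* For $t\in\Lambda$, let $v(t)=G(t\mathbf1)/n$. Take a cube in $\Omega$ centered on the diagonal, and write $G=\sum_iV_i(z_i)$ there. For $i\ne j$, (B.1) gives $\Phi(t\mathbf1+se_i-se_j)\ge\Phi(t\mathbf1)$. Within the cube, this means
$$V_i(t+s)-V_i(t)\ge V_j(t)-V_j(t-s). \tag{B.2}$$
Let $a<b$ lie in the side of the cube, and put $s=(b-a)/N$ for a large integer $N$. Summing (B.2) over $t=a,a+s,\dots,b-s$ gives
$$V_i(b)-V_i(a)\ge V_j(b-s)-V_j(a-s).$$
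Let $N\to\infty$, and then exchange $i$ and $j$. It follows that $V_i-V_j$ is constant. Hence $G(z)=\sum_iv(z_i)$ on the cube. By (B.2), the continuous function $v$ is locally midpoint convex, so it is convex on $\Lambda$.

Now take any $z\in\Omega$ and put $t=z_i$. Cover the segment from $z$ to $t\mathbf1$ by cubes in $\Omega$, as in Step 2. For small $s$, additivity makes $G(w+se_i)-G(w)$ constant along this segment. Thus
$$G(z+se_i)-G(z)=v(z_i+s)-v(z_i).$$
All partial derivatives of $G-\sum_iv(z_i)$ therefore vanish on $\Omega$. This function is zero on the diagonal, so it is zero everywhere.

Locally, $v$ orders points as $\ell$ does. It is therefore strictly increasing on $(0,\infty)$ and, in the two-sided case, strictly decreasing on $(-\infty,0)$. The limit $v(0+)$ is finite by convexity and monotonicity. Subtract a constant so that this limit is zero. Set $c=v$ on $\Lambda$ and $c=0$ elsewhere. Then $c$ is a cost function, and
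$$G(z)=\sum_ic(z_i)\quad\text{on }\Omega.$$
We use this formula to extend $G$ to $\mathbb R^n$.

*Step 5: the level sets are connected.* Fix $u>0$, and let $\Gamma=\{z\in\Omega:G(z)=u\}$ and $t^+=c^{-1}(u/n)$. By Step 3, $\Phi$ is locally constant on $\Gamma$. We show that every $z\in\Gamma$ is joined to $t^+\mathbf1$ by a path in $\Gamma$.

The set
$$\{(\tau,a)\in[0,1]\times\mathbb R:\ G((1-\tau)z+a\mathbf1)\le u\}$$
is closed and convex, is bounded above in $a$, and contains $[0,1]\times\{0\}$. Its upper boundary $a^+(\tau)\ge0$ is concave and upper semicontinuous, hence continuous on $[0,1]$. The path $(1-\tau)z+a^+(\tau)\mathbf1$ lies in $\Gamma$ and ends at $t^+\mathbf1$. In the one-sided case $a^+(0)=0$, so it starts at $z$.

In the two-sided case, the lower boundary $a^-(\tau)\le0$ gives a second path in $\Gamma$. It ends at $t^-\mathbf1$, where $t^-<0$ solves $nc(t^-)=u$. The convex function $a\mapsto G(z+a\mathbf1)$ equals $u$ at $a^-(0)$, at $0$ and at $a^+(0)$. So either $0$ is an endpoint of $[a^-(0),a^+(0)]$, or the function is constant on that interval. In both cases $z$ is joined to $t^+\mathbf1$ or to $t^-\mathbf1$.

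It remains to join these two points. The function $\mu(s)=\min_aG(se_n+a\mathbf1)$ is finite and convex on $\mathbb R$, with $\mu(0)=0$ and $\mu(s)\ge c(s/2)\wedge c(-s/2)$. Choose $s>0$ with $\mu(s)=u$, and let $z=se_n+a\mathbf1$ attain the minimum. Then $z\in\Gamma$, and $G(z+a'\mathbf1)=u$ for all $a'\in[a^-(0),a^+(0)]$. This $z$ is joined to both points.

Thus $\Gamma$ is connected, and $\Phi=\ell(t^+)$ on $\Gamma$. We have proved that
$$\Phi(z)=\ell\Big(c^{-1}\Big(\frac1n\sum_ic(z_i)\Big)\Big) \tag{B.3}$$
on $\Omega$. The case $z=0$ is immediate.

*Step 6: the remaining points.* In the one-sided case, let $z\in E$, and let $z_+$ be its coordinatewise positive part. Then $z_+\in E$, because $y+z_+=(y+z)\vee y$. Only negative coordinates move along the segment from $z$ to $z_+$, so $\Phi(z)=\Phi(z_+)$ by Step 2 and continuity. Also, $z_+$ is the limit of $z_++a\mathbf1\in\Omega$ as $a\downarrow0$. Hence (B.3) holds on $E$ in both cases. By continuity it holds on the closure of $E$, which is the assertion. □

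For a cost function $c$ and a bounded random variable $Z\ge0$, put $m_c(Z)=c^{-1}(\mathbb E[c(Z)])$. The following is a local form of the classical comparison of quasi-arithmetic means (Hardy et al., 1952, Chapter III).

**Lemma B.3.** *Let $c,\tilde c$ be cost functions and $r>0$. Suppose that $m_{\tilde c}(Z)\le m_c(Z)$ for every $Z\ge0$ whose values lie in an interval of length less than $r$. Then $\varphi=\tilde c\circ c^{-1}$ is concave. If equality always holds, then $\tilde c$ and $c$ are proportional on $[0,\infty)$.*

*Proof.* The hypothesis reads $\mathbb E[\varphi(W)]\le\varphi(\mathbb EW)$ for $W=c(Z)$. Taking $Z$ with two equally likely values shows that the continuous function $\varphi$ is locally midpoint concave, hence concave. Under equality it is affine, and $\varphi(0)=0$. □

### Proof of Theorem 3.1

Suppose that (3.1) holds. By Lemma 2.1, the difference $T_{c_B}(P_1,B)-T_{c_B}(P_2,B)$ does not depend on the common part of $S_{P_1}$ and $S_{P_2}$. This gives (L).

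Conversely, assume (L) and fix $B$. Let $B_n$ be uniform on the distinct points $q_B(i/n)+i/n^2$, $i=1,\dots,n$. Then $B_n\to B$. Let $c_n$ be the cost function that Lemma B.2 gives for $B_n$, normalized by $c_n(1)=1$. We claim that
$$\sup_n\frac{c_n(z)}{c_n(t)}<\infty\qquad\text{for all }z\in\mathbb R,\ t>0. \tag{B.4}$$

Suppose that the ratio tends to infinity along a subsequence. Put $k_n=\lceil nc_n(t)/c_n(z)\rceil$, so that $k_n/n\to0$. Form $R_n$ by adding $z$ to the $k_n$ largest atoms of $B_n$ if $z>0$, or to the $k_n$ smallest if $z<0$. Then $R_n\to B$, and so $d(R_n,B_n)\to0$. However,
$$T_{c_n}(R_n,B_n)=\frac{k_n}n\,c_n(z)\ge c_n(t).$$
Lemma B.2 then gives $d(R_n,B_n)\ge\ell(t)>0$, a contradiction. This proves (B.4).

Taking $t=1$ in (B.4) shows that the nonnegative convex functions $c_n$ are pointwise bounded. A subsequence therefore converges locally uniformly to a convex function $c_B\ge0$ with $c_B(0)=0$. Taking $z=1$ shows that $c_B>0$ on $(0,\infty)$. Along this subsequence, $c_n^{-1}\to c_B^{-1}$ locally uniformly as well.

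Given $P$, put $P_n=\frac1n\sum_i\delta_{q_P(i/n)}$. The quantile functions of $P_n$ and $B_n$ converge boundedly and almost everywhere to those of $P$ and $B$. Hence $T_{c_n}(P_n,B_n)\to T_{c_B}(P,B)$ along the subsequence. Lemma B.2 and continuity give (3.1).

Now apply (3.1) to the translate of $B$ by $z<0$, and use Lemma B.1. This gives
$$c_B(z)=c_B(\bar z),\quad\text{where }\bar z\ge0\text{ is the unique number with }\ell(\bar z)=\ell(z). \tag{B.5}$$
So $c_B$ is positive on $(-\infty,0)$ in the two-sided case and zero there in the one-sided case. Thus $c_B$ is a cost function.

For uniqueness, take a bounded $Z\ge0$ and let $q_P=q_B+q_Z$. Then $d(P,B)=\ell(m_{c_B}(Z))$, so $d$ determines $m_{c_B}$. By Lemma B.3 and (B.5), it determines $c_B$ up to a positive factor. □

### Proof of Theorem 3.2

Suppose first that $d=f(T_c)$. Axiom (L) follows from Lemma 2.1. Independent optimal couplings in (2.1), together with the convexity of $c$, give (D). Mixtures of optimal couplings give (M). An even $c$ gives (S), and a positively homogeneous $c$ gives (U).

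For the converse statements, assume (D) and (L). Normalize the functions in Theorem 3.1 by $c_B(1)=1$, and put $c=c_{\delta_0}$. We show that $c_B=c$ for every finitely supported $B$. Continuity then gives $d=f(T_c)$ for all pairs, with $f=\ell\circ c^{-1}$.

For point masses the claim follows from cash invariance and uniqueness. So let $Y\sim B$ take finitely many values, and at least two. Let $r$ be the smallest gap between these values. By (B.5), it suffices to show that $c_B=c$ on $[0,\infty)$.

Call $Z\ge0$ *narrow* if its values lie in an interval of length less than $r$. For narrow $Z$, the pair $(Y+Z,Y)$ is comonotonic, whatever the dependence between $Y$ and $Z$. Hence
$$d(Y+Z,Y)=\ell\big(m_{c_B}(Z)\big). \tag{B.6}$$

*Part (a).* Assume (M). Let $B'$ have the same support as $B$. For small $\alpha>0$ we can write $B=\alpha B'+(1-\alpha)B''$, where $B''$ is a distribution on that support. Let $Y'\sim B'$ and $Y''\sim B''$. Take a narrow $Z$ and put $t=m_{c_{B'}}(Z)$. By (B.6) for $B'$ and by Lemma B.1,
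$$d(Y'+Z,Y')=\ell(t)=d(Y''+t,Y'').$$

Mixing these two pairs gives a pair $(Y+\tilde Z,Y)$. The law of $\tilde Z$ is the mixture of the law of $Z$ and $\delta_t$, with weights $\alpha$ and $1-\alpha$. Since $t$ lies between the extreme values of $Z$, the variable $\tilde Z$ is narrow. By (M) and (B.6),
$$\alpha\,\mathbb E[c_B(Z)]+(1-\alpha)c_B(t)\le c_B(t).$$
This says that $m_{c_B}(Z)\le m_{c_{B'}}(Z)$. Exchanging $B$ and $B'$ gives equality, so $c_{B'}=c_B$ by Lemma B.3 and (B.5).

Now let $B'\to\delta_y$, where $y$ is an atom of $B$, while keeping the support of $B'$ fixed. For every bounded $Z\ge0$, continuity in (3.1) gives $d(y+Z,\delta_y)=\ell(m_{c_B}(Z))$. By cash invariance, the left side equals $\ell(m_c(Z))$. Lemma B.3 gives $c_B=c$.

*Part (b).* Assume (S). Then $\ell$ is even, so $c_B$ is even by (B.5). For narrow $Z$ independent of $Y$, (B.6) and Lemma B.1 give
$$\ell\big(m_{c_B}(Z)\big)=d(Z+Y,Y)\le d(Z,\delta_0)=\ell\big(m_c(Z)\big).$$
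By Lemma B.3, $\varphi=c_B\circ c^{-1}$ is concave.

Let $y'<y''$ be the extreme values of $Y$, and take $a<y'$. Symmetry and cash invariance give
$$\ell\big(m_{c_B}(Y-a)\big)=d(\delta_a,B)=d(B,\delta_a)=\ell\big(m_c(Y-a)\big).$$
Thus Jensen's inequality for $\varphi$ and the variable $c(Y-a)$ is an equality. It follows that $\varphi$ is affine on $[c(y'-a),c(y''-a)]$. As $a$ ranges over $(-\infty,y')$, the interiors of these intervals cover $(0,\infty)$. So $\varphi$ is affine. Since $\varphi(0)=0$ and $\varphi(1)=1$, we get $c_B=c$.

*Part (c).* Assume (U), and let $Z\ge0$ be bounded. The variable $Z$ and the constant $m_c(Z)$ have the same discrepancy from $\delta_0$. By (U), so do their multiples by any $a>0$. Hence $m_c(aZ)=a\,m_c(Z)$.

The cost functions $c(a\,\cdot)$ and $c$ therefore define the same mean. Lemma B.3 gives $c(az)=c(a)c(z)$ for $z\ge0$. By continuity, $c(z)=z^p$ on $[0,\infty)$, and convexity gives $p\ge1$.

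Put $\kappa=c(-1)$. The constants $-1$ and $\kappa^{1/p}$ have the same discrepancy from $\delta_0$. Applying (U) again gives $c(-a)=\kappa a^p$ for all $a>0$. □

### Proof of Corollary 3.1

Taking $Z=a$ and $Z=-a$ in the definition of an ideal metric gives cash invariance. Homogeneity gives $\ell(z)=\ell(1)|z|$, with $\ell(1)>0$. So $d$ is a two-sided discrepancy that satisfies (S) and (U). Take $X,X',Y,Y'$ independent. The triangle inequality through $\alpha Y+(1-\alpha)X'$ gives
$$d\big(\alpha X+(1-\alpha)X',\ \alpha Y+(1-\alpha)Y'\big)\le\alpha\,d(X,Y)+(1-\alpha)\,d(X',Y'),$$
so (D) holds. Under (L), Theorem 3.2 and (3.1) give $d=\ell(1)W_p$. The converse follows from Lemma 2.1. □

### Proof of Theorem 3.3

We return to nonnegative losses. Fix $B$, and let $V_\beta(h)$ be the value of Problem 2.

*(a) implies (b).* By (2.3),
$$V_\beta(h)=\inf_\eta\Big\{H(\eta)+\int_0^\infty\eta h\,dx\Big\},\qquad H(\eta)=\sup_P\Big\{\int_0^\infty(1-\eta)g(S_P)\,dx-\beta d(P,B)\Big\}.$$
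Here $H\ge0$ and $H(1)=0$. The function $t\mapsto V_\beta(th)$ is therefore finite, concave and Lipschitz on $[0,1]$, and it vanishes at $0$. Each $th$ is a tariff. By (a), the number $\int_0^\infty\eta^*(x,th(x))h(x)\,dx$ is a supergradient at $t$. Integrating over $t$ gives
$$V_\beta(h)=\int_0^\infty\int_0^{h(x)}\eta^*(x,v)\,dv\,dx. \tag{B.7}$$

We next recover $d$ from these values. The marginal indemnities form a weak-* compact convex subset of $L^\infty(0,\infty)$. The objective is affine and weak-* continuous in $\eta$, and it is concave in $P$. By Theorem A.2,
$$V_\beta(h)=\sup_P\Big\{\int_0^\infty g(S_P)\wedge h\,dx-\beta d(P,B)\Big\}.$$
Let $R\in\mathcal P$, and take the tariff $h=g(S_R)$. Then
$$D_\beta(R):=\frac1\beta\Big(\int_0^\infty h\,dx-V_\beta(h)\Big)=\inf_P\Big\{\frac1\beta\int_0^\infty\big(g(S_R)-g(S_P)\big)_+dx+d(P,B)\Big\}.$$

The choice $P=R$ gives $D_\beta(R)\le d(R,B)$. Take $P_\beta$ within $\beta$ of the infimum. Since $d$ is one-sided, replacing $S_{P_\beta}$ by $S_{P_\beta}\wedge S_R$ increases neither term. We may thus assume that $S_{P_\beta}\le S_R$. Then
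$$\int_0^\infty\big(g(S_R)-g(S_{P_\beta})\big)\,dx\le\beta\big(d(R,B)+\beta\big).$$
As $g^{-1}$ is continuous, this implies $P_\beta\to R$ when $\beta\downarrow0$. By the continuity of $d$, we conclude that $D_\beta(R)\to d(R,B)$.

By (B.7), each $D_\beta(R)$ is the integral of a function of $(x,S_R(x))$. Passing to the limit gives
$$d(R_1,B)+d(R_2,B)=d(R_3,B)+d(R_4,B) \tag{B.8}$$
whenever the unordered pairs $\{S_{R_1}(x),S_{R_2}(x)\}$ and $\{S_{R_3}(x),S_{R_4}(x)\}$ coincide for every $x$. Applied to $(P_1,\tilde P_2,P_2,\tilde P_1)$, this proves (L). As $B$ was arbitrary, Theorem 3.1 gives $d(\cdot,B)=f(T_c(\cdot,B))$ with $c=c_B$ and $f=\ell\circ c^{-1}$.

It remains to show that $f$ is linear. For $0\le a\le b$, let $P_{a,b}$ have quantile function $q_B+c^{-1}(2a)$ on $(0,\frac12]$ and $q_B+c^{-1}(2b)$ on $(\frac12,1)$. Then $T_c(P_{a,b},B)=a+b$. For $0\le s\le t$, the survival functions of $P_{0,t}$ and $P_{s,t+s}$ are the pointwise minimum and maximum of those of $P_{s,t}$ and $P_{0,t+s}$. Hence (B.8) gives
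$$f(t)+f(t+2s)=2f(t+s).$$
The continuous function $f$ is thus affine on $(0,\infty)$, and $f(0)=0$. Absorbing its slope into $c_B$ proves (b).

*(b) implies (a).* Let $K$ be given by (2.2) with $c=c_B$. Since $c_B$ vanishes on $(-\infty,0]$, we have $d(P,B)=\int_0^\infty K(x,S_P(x))\,dx$. The function $K$ is increasing and convex in $s$, and its increments in $s$ are increasing in $x$. For $v\ge0$, define
$$\psi(x,v)=\max_{0\le s\le1}\big\{g(s)\wedge v-\beta K(x,s)\big\}=\max_{0\le w\le v\wedge1}\big\{w-\beta K(x,g^{-1}(w))\big\}.$$
The last expression in braces is concave in $w$. So $\psi(x,\cdot)$ is concave, and its right derivative is the function $\eta^*$ in the statement. For all $s\in[0,1]$ and $v\ge0$,
$$g(s)-\beta K(x,s)\le\psi(x,g(s))\le\psi(x,v)+\eta^*(x,v)\big(g(s)-v\big).$$
Let $I^*$ have marginal indemnity $\eta^*(x,h(x))$. Putting $s=S_P(x)$ and $v=h(x)$ and integrating gives
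$$\mathcal R(I^*,P;h)-\beta d(P,B)\le\int_0^\infty\psi(x,h(x))\,dx\qquad\text{for all }P\in\mathcal P. \tag{B.9}$$

Let $s^*(x)$ be the smallest maximizer of $g(s)\wedge h(x)-\beta K(x,s)$. The increments of this function in $s$ are decreasing in $x$, so $s^*$ is decreasing. Also, $s^*=0$ wherever $h=0$. Thus $s^*$ agrees almost everywhere with the survival function of some $P^*\in\mathcal P$. For every $I\in\mathcal I$, (2.3) gives
$$\mathcal R(I,P^*;h)-\beta d(P^*,B)\ge\int_0^\infty\big\{g(s^*)\wedge h-\beta K(x,s^*)\big\}\,dx=\int_0^\infty\psi(x,h(x))\,dx.$$
Together with (B.9), this shows that $I^*$ is optimal.

Finally, suppose that (M) and (U) hold. Under (a) we have proved (L), so Theorem 3.2 gives $d=f(T_c)$ with $c(z)=z_+^p$. The argument after (B.8) shows that $f$ is linear. The converse is a special case of (b). □

### Proof of Theorem 3.4

By Theorem A.2, the value of Problem 1 is
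$$\sup_{P\in\mathcal P_\epsilon(B)}\int_0^\infty g(S_P)\wedge h\,dx.$$
Full insurance has risk $\int_0^\infty h\,dx$. If $d(R_h,B)\le\epsilon$, the choice $P=R_h$ shows that these two quantities are equal.

Conversely, suppose that they are equal, and take a maximizing sequence $P_j$. Since $d$ is one-sided, we may assume that $S_{P_j}\le S_{R_h}$. Then $g(S_{P_j})\to h$ in $L^1$, so $P_j\to R_h$. Continuity gives $d(R_h,B)\le\epsilon$. This proves (a).

The map $h\mapsto R_h$ is a bijection from the tariffs bounded by one onto $\mathcal P$. Two tariffs agree at $x$ exactly when the corresponding survival functions do. By (a), the property in (b) is therefore equivalent to (L). Theorem 3.1 completes the proof. □
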